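\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\C}{{\mathcal C}}
\newcommand{\ff}{{\mathbb F}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\wt}{wt}

\begin{document}
\sloppy

\title{Optimal Rate of Linear Two-Request Batch Codes with Query Size $r\ge 9$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear batch codes that serve two requests, each by reading at most $r$ symbols. For every $r\ge 9$ and every finite field, we show that the largest rate of such a code is exactly $1-2/(3r-3)$. This is strictly more than systematic batch codes achieve, and strictly less than linear PIR codes achieve. We also derive a Singleton-type bound for the same codes. For long codes over large fields, as $r\to\infty$, its correction to the Singleton bound is asymptotically exact at rates up to $1-e^{-1/3}$, and is within a factor $1.06$ of the truth at all higher rates.
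\end{abstract}

\section{Introduction}

A batch code stores data so that any $t$ requests for information symbols can be served from disjoint sets of coded symbols. These codes were introduced in~\cite{Ishai}, and their linear version in~\cite{Lipmaa}. Codes for private information retrieval (\emph{PIR codes})~\cite{Fazeli} are a relaxation, in which all $t$ requests are for the same symbol. If the recovery sets may be arbitrarily large, then the shortest binary linear systematic codes in the two families have equal length for $t\le 4$~\cite{VY}.

Zhang and Skachek~\cite{ZS} limited each recovery set to $r$ symbols. They obtained a Singleton-type bound for linear codes, systematic or not, by adapting methods for codes with locality~\cite{Gopalan,Rawat}. Constructions and further bounds in this model appear in~\cite{Thomas}. Small recovery sets were recently considered also for functional batch codes~\cite{Oksner} and for all-symbol batch codes~\cite{Boruchovsky}.

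The proof in~\cite{ZS} uses only repeated requests for a single symbol, so it applies equally to PIR codes~\cite{Survey}. The refinement given in~\cite{ZS} leaves the asymptotic bound unchanged. This raises the following question: \emph{when the query size is restricted, do requests for different symbols cost any rate?} We are not aware of earlier work on it.

In this work, we show that they do, already for $t=2$, and we find the exact cost for linear codes with $r\ge 9$. In that case, the largest number of information symbols per redundant symbol is
\begin{itemize}
\item $r$ for systematic batch codes (known, see~\cite{ZS,Thomas});
\item $(3r-5)/2$ for batch codes, over every finite field;
\item $2r-1$ for PIR codes, if the characteristic does not divide $r$ (the upper bound is from~\cite{ZS}).
\end{itemize}
The second item is our main result. It also shows that non-systematic batch codes outperform systematic ones when the query size is restricted, a possibility raised in~\cite[Section~10]{Survey}. We then extend the method to codes with large minimum distance.

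We shorten codes on the supports of dual subcodes, as is usual for codes with locality~\cite{Gopalan,Prakash}. The new step is a count of the information symbols that one low-weight parity check, or three dependent ones, can serve.

\section{Notation}

Let $\ff$ be a finite field, let $[n]=\{1,\dots,n\}$, and let $\be_i$ be the $i$-th unit vector. We write $\supp(\bu)$ and $\wt(\bu)$ for the support and the weight of a vector. The support of a subspace is the union of the supports of its vectors.

All codes in this paper are linear. A code $\C$ encodes $\bx\in\ff^k$ as $\by=\bx G$, where $G$ is a $k\times n$ matrix of rank $k\ge1$. It is \emph{systematic} if $G$ contains all $k$ unit columns. The symbols of $\by$ indexed by $S$ determine $x_i$ if and only if $G\bu=\be_i$ for some $\bu$ supported in $S$~\cite{Lipmaa}. The definition of~\cite{ZS} therefore takes the following form.

\begin{definition}
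A \emph{recovery vector} for $x_i$ is a vector $\bu\in\ff^n$ with $G\bu=\be_i$ and $\wt(\bu)\le r$. The code is a \emph{$(k,n,r,t)$ batch code} if, for all $i_1,\dots,i_t\in[k]$, not necessarily distinct, the symbols $x_{i_1},\dots,x_{i_t}$ have recovery vectors with pairwise disjoint supports. It is a \emph{$(k,n,r,t)$ PIR code} if this holds whenever $i_1=\dots=i_t$.
\end{definition}

From now on, $t=2$. The minimum distance $d$ is then at least $2$. It is shown in~\cite{ZS} (see~\cite{Survey} for PIR codes) that
\begin{equation}
n\ge k+d-2+\left\lceil\frac{k}{2r-1}\right\rceil ,
\label{eq:ZS}
\end{equation}
and that for systematic codes the denominator can be replaced by $r$. The systematic bound is attained, with $d=2$, by adding one parity symbol for every $r$ information symbols.

We denote the Singleton defect by $\Delta(\C)=n-k-d+1\ge0$. To \emph{shorten} $\C$ on $U\subseteq[n]$, we keep the codewords that vanish on $U$ and delete the coordinates in $U$.

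\begin{lemma}
\label{lem:shorten}
Let $\C$ be a $(k,n,r,2)$ batch code, and let $W$ be a subspace of $\C^\perp$ supported in $U$. Let $\C'$ be obtained by shortening on $U$, with length $n'$ and dimension $k'$. Then
\begin{align}
k-k'&\le |U|-\dim W, \label{eq:k-drop}\\
n'-k'&\le n-k-\dim W. \label{eq:red-drop}
\end{align}
If $k'\ge1$, then $\C'$, with a suitable encoder, is a $(k',n',r,2)$ batch code, and
\begin{equation}
0\le\Delta(\C')\le\Delta(\C)-\dim W .
\label{eq:defect-drop}
\end{equation}
The same statements hold for PIR codes.
\end{lemma}

\begin{proof}
The space $X=\{\bx:(\bx G)|_U=0\}$ has dimension $k'$, and the columns of $G$ indexed by $U$ have rank at most $|U|-\dim W$. This gives~(\ref{eq:k-drop}) and~(\ref{eq:red-drop}). Choose $I\subseteq[k]$ such that the projection $X\to\ff^I$ is bijective, and take $x_i$, $i\in I$, as the information symbols of $\C'$. Their recovery vectors remain valid after the coordinates in $U$ are deleted. Shortening does not decrease the distance, which gives~(\ref{eq:defect-drop}).
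\end{proof}

\section{Tight Bound on the Rate of Batch Codes}

Throughout this section, $\C$ is a $(k,n,r,2)$ batch code and $r\ge9$. Put $\kappa=(3r-5)/2$. A nonzero subspace $W\subseteq\C^\perp$ is \emph{dense} if
\[
|\supp(W)|\le(\kappa+1)\dim W=\tfrac32(r-1)\dim W .
\]
Shortening on the support of a dense subspace removes at most $\kappa$ information symbols per redundant symbol. The main task is therefore to understand codes without dense subspaces.

A \emph{check} is a nonzero word of $\C^\perp$ of weight at most $2r$. We identify checks that are scalar multiples of each other. The difference of two distinct recovery vectors for the same symbol is a check.

\begin{lemma}
\label{lem:circuit}
The span of a minimal linearly dependent set of $m\ge4$ checks is dense.
\end{lemma}

\begin{proof}
The span has dimension $m-1$. Each coordinate of its support is covered by at least two of the checks. Hence the support has size at most $mr\le\frac43r(m-1)$, and $\frac43r\le\frac32(r-1)$ for $r\ge9$.
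\end{proof}

We call $\C$ \emph{reduced} if it has no dense subspace of dimension at most $3$. In a reduced code, subspaces of $\C^\perp$ of dimension $1$, $2$ and $3$ have supports of size at least $(3r-2)/2$, $3r-2$ and $4r+1$, respectively.

A \emph{triangle} is a two-dimensional subspace $V\subseteq\C^\perp$ that contains three distinct checks $\bc_1,\bc_2,\bc_3$. For a triangle, we write $N=|\supp(V)|$ and
\[
P_j=\supp(V)\setminus\supp(\bc_j),\qquad \epsilon_j=2r-\wt(\bc_j)\ge0 .
\]
Any two of the checks span $V$, so $P_1,P_2,P_3$ are disjoint. Let $P_0$ be the rest of $\supp(V)$. The weights of the three checks add up to $2N+|P_0|$. Thus $N\le3r$, and in a reduced code
\begin{align}
\epsilon_1+\epsilon_2+\epsilon_3+|P_0|&=6r-2N\le4, \label{eq:slack}\\
|P_j|=N-2r+\epsilon_j&\ge r-2\qquad(j=1,2,3). \label{eq:parts}
\end{align}

A \emph{cell} is either a triangle, or the span of a single check that lies in no triangle.

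\begin{lemma}
\label{lem:cells}
Let $\C$ be reduced.
\begin{enumerate}
\item Every triangle contains exactly three checks.
\item Every check lies in exactly one cell.
\item If the sum of a family of cells is not direct, then it contains a dense subspace.
\end{enumerate}
\end{lemma}

\begin{proof}
1) A fourth check would vanish on at least $N-2r\ge r-2$ coordinates of $\supp(V)$. It spans $V$ together with any $\bc_j$, so all these coordinates lie in $P_0$. This contradicts $|P_0|\le4$.

2) Suppose that two distinct triangles share a check. Their sum has dimension $3$, and any three of the other four checks span it. By Lemma~\ref{lem:circuit} the sum is dense, a contradiction.

3) Choose a basis of checks in each cell of the family. By~2), the chosen checks are distinct. They contain a minimal dependent set, which has at least three elements. If it had exactly three, they would be all the checks of a triangle, whereas we chose at most two of those. So Lemma~\ref{lem:circuit} applies.
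\end{proof}

\begin{lemma}
\label{lem:types}
In a reduced code, every information symbol is of one of two types:
\begin{itemize}
\item \emph{rigid}: it has exactly two recovery vectors, and their supports are disjoint;
\item \emph{flexible}: it has exactly three recovery vectors, and their differences are the checks of a triangle.
\end{itemize}
In both cases the differences lie in a unique cell, and the recovery vectors are supported in the support of that cell.
\end{lemma}

\begin{proof}
The request $\{x_i,x_i\}$ gives recovery vectors $\bu,\bv$ with disjoint supports. Every other point of the affine line through them has weight $\wt(\bu-\bv)\ge(3r-2)/2>r$. Hence a third recovery vector, if there is one, lies off this line and yields a triangle.

Suppose that there are four recovery vectors, including $\bu$ and $\bv$. Their differences span a space $V$ with support of size at most $4r$. So $\dim V=2$, and $V$ is a triangle. If three of the four vectors were collinear, then $V$ would contain four checks, contrary to Lemma~\ref{lem:cells}. Each coordinate in $\supp(V)$ is a nonconstant affine function on the plane through the four vectors, so it vanishes on at most two of them. This gives $2N\le4r$, contrary to $N\ge3r-2$.

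Finally, outside the support of the cell all the recovery vectors agree. They vanish there, because $\bu$ and $\bv$ have disjoint supports.
\end{proof}

We say that the symbol \emph{belongs} to this cell. A rigid symbol also belongs to the check $\bu-\bv$. The next two lemmas are where the upper bound uses requests for two different symbols.

\begin{lemma}
\label{lem:rigid}
In a reduced code, at most $2r-L+1$ rigid symbols belong to a check $\bc$ of weight $L$.
\end{lemma}

\begin{proof}
Put $m=L-r$, and note that $m\ge2$. The two recovery vectors of such a symbol split $\supp(\bc)$ into two parts, each of size between $m$ and $r$. Each vector is a multiple of the restriction of $\bc$ to its part. Therefore different symbols give different splits.

Fix $a\in\supp(\bc)$, and take from each split the part that avoids $a$. Let $A$ and $B$ be the parts taken for two different symbols. These symbols can be requested together, so a part of one split is disjoint from a part of the other. The complements of $A$ and $B$ meet in $a$. Hence $A$ and $B$ are disjoint or nested, that is, the chosen parts form a laminar family.

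The rest is a standard count. We claim that a member $A$ contains at most $|A|-m+1$ members, itself included. Use induction on $|A|$, and let $b$ be the number of maximal members properly contained in $A$. The case $b=0$ is clear. For $b=1$ the count is at most $1+(|A|-1)-m+1$. For $b\ge2$ it is at most $1+|A|-2(m-1)\le|A|-m+1$.

If the family has a single maximal member, then it has at most $r-m+1$ members. If it has several, then it has at most $(L-1)-2(m-1)$ members. Both numbers equal $2r-L+1$.
\end{proof}

\begin{lemma}
\label{lem:flexible}
In a reduced code, at most $r+2$ flexible symbols belong to a triangle.
\end{lemma}

\begin{proof}
Number the recovery vectors of such a symbol so that $\bu_2-\bu_3$, $\bu_3-\bu_1$ and $\bu_1-\bu_2$ are multiples of $\bc_1$, $\bc_2$ and $\bc_3$, respectively. On $P_j$, $j=1,2,3$, the two vectors other than $\bu_j$ agree. A coordinate of $P_j$ where their common value is nonzero is called a \emph{mark} of the symbol. These two vectors together cover $\supp(\bc_j)$, and both cover every mark in $P_j$. So there are at most $\epsilon_j/2$ marks in $P_j$.

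By~(\ref{eq:slack}), up to renumbering, one of two cases occurs.

\smallskip
\noindent\textbf{Case 1: $\epsilon_2,\epsilon_3\le1$.}
There are no marks in $P_2$ or $P_3$, so $\bu_1$ is supported in $P_0\cup P_1$. By~(\ref{eq:parts}), this set has size at most $N-2(N-2r)\le r+2$. Recovery vectors of different symbols are linearly independent, and the claim follows.

\smallskip
\noindent\textbf{Case 2: $\epsilon_1=\epsilon_2=2$.}
Now $\epsilon_3=0$, $P_0=\emptyset$, $|P_1|=|P_2|=r$ and $|P_3|=r-2$. Since $\wt(\bc_3)=2r$, the supports of $\bu_1$ and $\bu_2$ split $P_1\cup P_2$ into two sets of size $r$. Thus the symbol has either no marks, or one mark $a\in P_1$ and one mark $b\in P_2$. The marks determine the split. As in Lemma~\ref{lem:rigid}, the split determines the symbol.

For a symbol with marks $a$ and $b$, the three supports are
\[
(P_1\setminus\{a\})\cup\{b\},\quad (P_2\setminus\{b\})\cup\{a\},\quad P_3\cup\{a,b\}.
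\]
If another symbol had marks $a'\ne a$ and $b'\ne b$, then each of its three supports would meet each of these sets. The two symbols could not be requested together. Hence the pairs of marks are pairwise intersecting edges of the complete bipartite graph on $P_1,P_2$. Such edges form a star, so there are at most $r$ of them. At most one further symbol has no marks.
\end{proof}

\begin{corollary}
\label{cor:count}
In a reduced code, the number $s(V)$ of information symbols that belong to a cell $V$ satisfies
\begin{equation}
s(V)+|\supp(V)|\le(2r+4)\dim V .
\label{eq:count}
\end{equation}
\end{corollary}

\begin{proof}
For $\dim V=1$, this follows from Lemma~\ref{lem:rigid}. For a triangle, the two lemmas and~(\ref{eq:slack}) give
\[
s(V)\le r+2+\sum_{j=1}^3(\epsilon_j+1)\le 7r+5-2N .
\]
Since $N\ge3r-2$, we obtain $s(V)+N\le4r+7$.
\end{proof}

We can now prove the main result.

\begin{theorem}
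\label{thm:main}
Let $r\ge9$. Every linear $(k,n,r,2)$ batch code over $\ff$ satisfies
\begin{equation}
n\ge k+\left\lceil\frac{2k}{3r-5}\right\rceil .
\label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
We show that $k\le\kappa(n-k)$, by induction on $n$.

Suppose first that there is a dense subspace $W$, and shorten on its support. We have $k'\le\kappa(n'-k')$, either by induction or because $k'=0$. By~(\ref{eq:k-drop}) and~(\ref{eq:red-drop}),
\[
k\le k'+\kappa\dim W\le\kappa(n'-k'+\dim W)\le\kappa(n-k).
\]

Suppose next that there is no dense subspace. Then $\C$ is reduced, and by Lemma~\ref{lem:cells} the sum of all the cells is direct. Every cell has $|\supp(V)|\ge\frac12(3r-2)\dim V$, so~(\ref{eq:count}) gives
\[
s(V)\le\tfrac12(r+10)\dim V\le\kappa\dim V .
\]
Therefore $k=\sum_V s(V)\le\kappa\dim\C^\perp=\kappa(n-k)$.
\end{proof}

\begin{example}
\label{ex:batch}
The bound is attained over every finite field. Split $3r-3$ coordinates into groups $Q_1,Q_2,Q_3$ of size $r-1$, and consider the code
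\[
\sum_{a\in Q_1}y_a=\sum_{a\in Q_2}y_a=\sum_{a\in Q_3}y_a .
\]
Its dimension is $3r-5$. Let $\sigma$ be the common sum, and put $z_a=\sigma-y_a$. The forms $\sigma$ and $z_a$ span all linear forms on the code. Choose a basis among them as the information symbols.

The symbol $\sigma$ can be read from any group. For $a\in Q_1$, the symbol $z_a$ can be read from $Q_1\setminus\{a\}$, from $Q_2\cup\{a\}$, or from $Q_3\cup\{a\}$. Up to symmetry, the following list covers all requests. Here $a,a'\in Q_1$ are distinct and $b\in Q_2$.
\[
\begin{array}{c|cc}
\text{request}&\multicolumn{2}{c}{\text{recovery sets}}\\ \hline
\sigma,\ \sigma & Q_1 & Q_2\\
z_a,\ \sigma & Q_1\setminus\{a\} & Q_2\\
z_a,\ z_a & Q_1\setminus\{a\} & Q_2\cup\{a\}\\
z_a,\ z_b & Q_1\setminus\{a\} & Q_2\setminus\{b\}\\
z_a,\ z_{a'} & Q_2\cup\{a\} & Q_3\cup\{a'\}
\end{array}
\]
We obtain a $(3r-5,3r-3,r,2)$ batch code.

A direct sum of such codes is again a batch code. Shortening on one coordinate that is not identically zero lowers both $n$ and $k$ by one. Thus, for every $k$, there is a $(k,n,r,2)$ batch code with $n=k+2\lceil k/(3r-5)\rceil$.
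\end{example}

\begin{corollary}
\label{cor:rate}
Let $r\ge9$. Over every finite field, the largest rate of a linear $(k,n,r,2)$ batch code is
\[
1-\frac{2}{3r-3}\,.
\]
For every $k$, the shortest length exceeds the right-hand side of~(\ref{eq:main}) by at most one, and equals it when $3r-5$ divides $k$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:main} with Example~\ref{ex:batch}, and use $2\lceil x\rceil\le\lceil2x\rceil+1$.
\end{proof}

\begin{example}
\label{ex:pir}
Theorem~\ref{thm:main} fails for PIR codes. Consider the code $y_1+\dots+y_{2r}=0$. For $|S|=r$, the form $\sum_{a\in S}y_a$ can be read from $S$ and from its complement. The span of these forms contains every $y_a-y_b$, and hence every $ry_a$. If the characteristic does not divide $r$, then we can choose the information symbols among these forms. This gives a $(2r-1,2r,r,2)$ PIR code, which attains~(\ref{eq:ZS}).

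In any characteristic, we can use length $2r-1$ and sets $S$ of sizes $r-1$ and $r$. The rate is then $1-1/(2r-1)$, which is still larger than the rate in Corollary~\ref{cor:rate}.
\end{example}

Some restriction on $r$ is necessary in Theorem~\ref{thm:main}, since for $r\le4$ the systematic rate $r/(r+1)$ exceeds the stated optimum. We do not determine the optimal rate for $r\le8$.

\section{Further Improvement for Large Distance}

The bound~(\ref{eq:main}) does not involve $d$. In this section, we use Corollary~\ref{cor:count} to obtain a bound that does. For $0\le R\le1$, define
\[
\psi(R)=
\begin{cases}
-\ln(1-R), & R\le 1-e^{-1/3},\\
\frac43-e^{1/3}(1-R), & R\ge 1-e^{-1/3}.
\end{cases}
\]
The second branch is tangent to the first. Thus $\psi$ is convex, its slope lies between $1$ and $e^{1/3}<\sqrt2$, and
\begin{equation}
\psi(R)\le\varphi(R)\triangleq\min\left\{-\ln(1-R),\ \tfrac43R\right\}.
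\label{eq:psi}
\end{equation}

\begin{theorem}
\label{thm:distance}
Let $r\ge9$. Every linear $(k,n,r,2)$ batch code with minimum distance $d$ satisfies
\begin{equation}
d\le n-k+1-\frac{n\,\psi(k/n)}{2r+4}+4\sqrt n .
\label{eq:distance}
\end{equation}
\end{theorem}

\begin{proof}
We show that $\Delta(\C)\ge n\psi(k/n)/(2r+4)-4\sqrt n$, by induction on $n$. There are three cases.

\smallskip
\noindent\textbf{Case 1: $k\le5r$.}
By~(\ref{eq:psi}), $n\psi(k/n)\le20r/3$. The claimed lower bound is negative, so it holds.

\smallskip
\noindent\textbf{Case 2: some dense $W$ has $|\supp(W)|<k$.}
Shorten on $\supp(W)$. Then $k'\ge1$ and $0\le k-k'\le n-n'$. Convexity,~(\ref{eq:psi}) and~(\ref{eq:k-drop}) give
\begin{align*}
n\,\psi\Big(\frac kn\Big)-n'\psi\Big(\frac{k'}{n'}\Big)
&\le(n-n')\,\psi\Big(\frac{k-k'}{n-n'}\Big)\\
&\le\tfrac43(k-k')\le(2r+4)\dim W .
\end{align*}
The claim follows from~(\ref{eq:defect-drop}) and the induction hypothesis.

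\smallskip
\noindent\textbf{Case 3: neither of the above.}
A dense subspace of dimension at most $3$ would have support of size less than $5r<k$. Hence $\C$ is reduced.

Put $j=\Delta(\C)+1\le n$. If a family of cells covers fewer than $k$ coordinates, then its sum is direct by Lemma~\ref{lem:cells}, and has dimension less than $j$ by~(\ref{eq:defect-drop}). So every family of cells whose dimensions add up to at least $j$ covers at least $k$ coordinates. The family of all cells also covers at least $k$ coordinates, because it supports $k$ linearly independent recovery vectors.

Summing over all cells, let
\[
M=\sum_V\dim V,\qquad w=\frac1n\sum_V|\supp(V)| .
\]
Select each cell independently with probability $p=\min\{1,j/M\}$. Let $X$ be the sum of the dimensions of the selected cells, and let $Y$ be the number of coordinates they cover.

If $p=1$, then $Y\ge k$. Otherwise, $X$ has mean $j$ and variance at most $2j$. Adding at most $|j-X|$ further cells brings the sum of the dimensions to at least $j$, and each cell covers at most $3r$ coordinates. So $Y\ge k-3r|j-X|$. In both cases,
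\begin{equation}
z\triangleq\frac{\min\{k,\mathbb{E}Y\}}{n}\ge\frac{k-3r\sqrt{2n}}{n}\,.
\label{eq:z}
\end{equation}

A coordinate lies in the supports of $w$ cells on average. The union bound gives $z\le pw$, and for $p<1$ Jensen's inequality gives $z\le1-(1-p)^w$. We deduce that
\begin{equation}
pw+pz\ge\psi(z).
\label{eq:pw}
\end{equation}
Indeed, for $p\ge\frac13$ the left-hand side is at least $\frac43z$. For $p<\frac13$ we have $-\ln(1-p)\le p+\frac{p^2}{2(1-p)}\le p(1+\frac34p)$, and so
\[
\psi(z)\le-\ln(1-z)\le pw\left(1+\tfrac34p\right).
\]
Hence $pw\ge(1-\frac34p)\psi(z)$. Adding $pz\ge\frac34p\,\psi(z)$ proves~(\ref{eq:pw}).

Finally, summing~(\ref{eq:count}) over all cells gives $k+wn\le(2r+4)M$. By~(\ref{eq:pw}),~(\ref{eq:z}) and the bound on the slope of $\psi$,
\[
(2r+4)j\ge p(k+wn)\ge n\psi(z)\ge n\psi(k/n)-6r\sqrt n .
\]
Since $\Delta(\C)=j-1$, the claim follows.
\end{proof}

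We compare~(\ref{eq:distance}) with two constructions, one for each term in the definition of $\varphi$.

\begin{example}
\label{ex:pyramid}
Take a code of length $n_0$ from Example~\ref{ex:batch}, and let $|\ff|\ge n\ge n_0$. In the spirit of pyramid codes~\cite{Huang}, append $n-n_0$ parity symbols that extend one of its information sets to an MDS code. The batch property is retained, and $d\ge n-n_0+1$. Therefore
\[
\Delta(\C)\le2\left\lceil\frac{k}{3r-5}\right\rceil .
\]
Starting from Example~\ref{ex:pir}, in characteristic not dividing $r$, the same steps give PIR codes with $\Delta(\C)\le\lceil k/(2r-1)\rceil$.
\end{example}

The second construction gives each information symbol a check of its own. It uses an expanding set system, generic coefficients and Hall's theorem, as is done for codes with locality in~\cite{Gopalan,TBF}.

\begin{theorem}
\label{thm:random}
Let $0<R<1/2$ and $\xi>-\ln(1-R)$, and let $r$ be sufficiently large in terms of $R$ and $\xi$. For every sufficiently large $n$, and over every sufficiently large finite field, there is a linear $(k,n,r,2)$ batch code $\C$ with $k=\lfloor Rn\rfloor$ and
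\[
\Delta(\C)\le j\triangleq\left\lceil\frac{\xi n}{2r-2}\right\rceil .
\]
\end{theorem}

\begin{proof}
For $i\in[k]$, let $S_i$ consist of $2i-1$, $2i$, and $2r-2$ independent uniformly random points of $[n]$. We claim that, with probability tending to $1$ as $n\to\infty$,
\begin{enumerate}
\item[(a)] $|S_i\cap S_l|\le3$ for all $i\ne l$;
\item[(b)] $|\bigcup_{i\in J}S_i|\ge k+|J|$ for all $J\subseteq[k]$ with $|J|\ge j$.
\end{enumerate}
For a given pair $i,l$, property~(a) fails only if four of their random points repeat fixed or earlier points of $S_i\cup S_l$. For fixed $r$ this has probability $O(n^{-4})$, and there are fewer than $n^2$ pairs.

For~(b), choose $\xi'>\xi$ and $\eta>0$ such that $1-e^{-\xi}\ge R+2\eta$ and $1-e^{-\xi'}\ge2R+\eta$. Put $j'=\lceil\xi'n/(2r-2)\rceil$. Any $j$ of the sets involve at least $\lceil\xi n\rceil$ random points. That many points cover at least $(1-e^{-\xi})n$ coordinates in expectation. By the bounded differences inequality~\cite{McDiarmid}, they fall short of this by more than $\eta n$ with probability at most $\exp(-2\eta^2n^2/\lceil\xi n\rceil)$. There are only $\exp(O(n\log r/r))$ choices of $j$ sets. So, for large $r$, with probability tending to $1$, every $j$ sets cover at least $(R+\eta)n$ coordinates. In the same way, every $j'$ sets cover at least $2Rn$ coordinates. Since $j'\le\eta n$ for large $r$ and $n$, and $|J|\le k$, property~(b) follows.

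Fix sets satisfying~(a) and~(b). Split $S_i$ into parts $A_i\ni2i-1$ and $B_i\ni2i$, each of size at most $r$. Let $H$ be an $(n-k)\times n$ matrix whose nonzero entries are distinct indeterminates. For $i\le k$, its $i$-th row $\bc_i$ has support $S_i$, and the other rows have full support. Let $\bu_i$ agree with $\bc_i$ on $A_i$ and vanish elsewhere.

The square matrix formed by $H$ and $\bu_1,\dots,\bu_k$ has nonzero determinant. To see this, substitute $\bc_i=\be_{2i-1}+\be_{2i}$, and take $\be_{2k+1},\dots,\be_n$ as the other rows of $H$.

Next, let $E$ be a nonempty set of at most $n-k-j$ columns, and let $J=\{i:S_i\cap E=\emptyset\}$. Exactly $n-k-|J|$ rows of $H$ have a nonzero entry in $E$. This number is at least $|E|$, trivially if $|J|\le j$, and by~(b) otherwise. By Hall's theorem, every $n-k-j$ columns of $H$ have a nonzero maximal minor.

Over a large field, assign values to the indeterminates so that all these determinants stay nonzero. Let $\C$ be the kernel of $H$. Then $\C$ has dimension $k$ and $\Delta(\C)\le j$, and the forms $x_i=\langle\bu_i,\by\rangle$ can serve as information symbols. The symbol $x_i$ can be read from $A_i$ using $\bu_i$, and from $B_i$ using $\bu_i-\bc_i$. For $i\ne l$, the four intersections of $A_i$ or $B_i$ with $A_l$ or $B_l$ are disjoint subsets of $S_i\cap S_l$. By~(a), one of them is empty. So $\C$ is a batch code.
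\end{proof}

\section{Numerical Results}

For $r=9$, the optimal rates are $9/10$ for systematic batch codes, $11/12$ for batch codes, and $17/18$ for PIR codes in characteristic other than $3$. For large $r$, an optimal batch code needs about $2/3$ of the redundancy of an optimal systematic one, and about $4/3$ of the redundancy of an optimal PIR code.

Now fix $0<R<1$. Let $\delta_r(R)$ be the largest limit of $d/n$ over sequences of linear $(k,n,r,2)$ batch codes with $n\to\infty$ and $k/n\to R$, where the field may grow with $n$. Theorem~\ref{thm:distance}, Example~\ref{ex:pyramid} and Theorem~\ref{thm:random} give, as $r\to\infty$,
\begin{equation}
\psi(R)-o(1)\le 2r\big(1-R-\delta_r(R)\big)\le\varphi(R)+o(1).
\label{eq:asymptotic}
\end{equation}
Here we use that $\varphi(R)=\frac43R$ for $R\ge1/2$. For PIR codes, the corresponding quantity tends to $R$, by~(\ref{eq:ZS}) and Example~\ref{ex:pyramid}. Since $\psi(R)>R$, the two families are separated at every fixed rate once $r$ is large enough.

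The functions $\psi$ and $\varphi$ coincide for $R\le1-e^{-1/3}\approx0.283$. At higher rates a gap remains. The ratio $\varphi/\psi$ is largest at $R\approx0.454$, where it is below $1.06$. Table~\ref{table} lists some values.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|ccc}
\hline\hline
$R$ & Bound~(\ref{eq:ZS}) & New bound $\psi$ & Constructions $\varphi$\\ \hline
0.1 & 0.1 & 0.1054 & 0.1054\\
0.2 & 0.2 & 0.2231 & 0.2231\\
0.3 & 0.3 & 0.3564 & 0.3567\\
0.4 & 0.4 & 0.4960 & 0.5108\\
0.5 & 0.5 & 0.6355 & 0.6667\\
0.6 & 0.6 & 0.7751 & 0.8000\\
0.7 & 0.7 & 0.9146 & 0.9333\\
0.8 & 0.8 & 1.0542 & 1.0667\\
0.9 & 0.9 & 1.1938 & 1.2000\\
\hline\hline
\end{tabular}
\caption{Lower and upper bounds on $2r(1-R-\delta_r(R))$ as $r\to\infty$.}
\label{table}
\end{table}

\end{document}
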